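# From Goal-Reaching Critics to General Rewards: Zero-Shot Upper and Lower Bounds under Recoverable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned reinforcement learning (GCRL) trains a critic that measures the time needed to reach any single state. This critic obeys the triangle inequality, but most tasks are given by a goal region or a general reward. We determine how well such tasks can be solved from the critic alone, with no transition model and no further training. We consider finite MDPs with $N$ states in which any two possible outcomes of an action are within $B$ expected steps of each other.

A planning layer on top of the exact critic turns any state reward in $[0,1]$ into a policy. If rewards may be collected from $R$ steps away, its normalized $\gamma$-discounted return falls short of the optimum by $O(B\sqrt{\ln N/R}+(1-\gamma)R)$. For $\eta$-Lipschitz rewards with $\eta\ge1-\gamma$, no tolerance is needed and the loss is $O((\eta B^2\ln N)^{1/3})$. A relative error $\epsilon$ in the critic and its goal-reaching policies adds $O(\epsilon)$. A goal set $G$ at distance $H$ is reached with $O(B\sqrt{H\ln|G|})$ extra steps.

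We also prove lower bounds for every method that sees only the undiscounted critic. For long horizons, and when $N$ may be at least a fixed power of the horizon, they match all three rates up to constant factors.

## 1 Introduction

In GCRL an agent learns to reach every state from every other state. This needs no reward design, and the optimal critic has a simple geometry: it is a quasimetric. Liu et al. (2023) built that geometry into the metric residual network (MRN), whose output has the form $\|\phi(x)-\phi(y)\|_2+\max_i(h_i(x)-h_i(y))_+$.

The triangle inequality, however, concerns *point* goals. A manipulation goal fixes the position of an object and leaves the rest of the state free. Liu et al. handle this case through their Eq. (11), which says that under deterministic dynamics a goal set has the value of its best point. They close by asking for architectures that handle arbitrary rewards. Both issues lead to one question: **how well can other tasks be solved from the point-goal critic alone?**

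Under deterministic dynamics the critic reveals the transition graph, so every task can be solved. Noise changes this. A policy for a general task can accept whichever random outcome occurs, while a policy for a point goal must pay to correct it. Copying a good trajectory state by state can therefore take a constant factor longer than the trajectory did. The critic also need not determine the transition kernel.

Our starting point is that this cost grows only like a square root when noise can be corrected. Whatever state a policy happens to reach in $t$ steps can typically be reached on purpose in $t+O(B\sqrt{t\ln N})$ steps. For finite MDPs with such noise, we make the following contributions:

- We prove a stochastic, hitting-time version of the reduction from goal sets to points, with error $B\sqrt{H\ln|G|/2}$ (Thm. 1).
- We give a layer with no trainable parameters that maps a goal-reaching critic and an **arbitrary bounded state reward** to a value estimate and a policy. The policy is near-optimal up to a goal tolerance (Thm. 2). For slowly varying rewards it is near-optimal without one (Cor. 1).
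- We show that the square-root and cube-root rates cannot be improved for long horizons (Thm. 3). This holds for every method that receives the exact undiscounted action-value critic, even if the method keeps learning while it acts.

## 2 Preliminaries

This section defines the critic, the assumption on the noise, and the accuracy we require of a learned critic.

### 2.1 Goal-Conditioned Reinforcement Learning

An MDP has a finite state space $\mathcal S$ with $N\ge2$ states, a finite action space, and a kernel $P$. Policies may be randomized and history-dependent. For $G\subseteq\mathcal S$, let $d(s,G)\in[0,\infty]$ be the least expected time to hit $G$ from $s$, and write $d(s,w)=d(s,\{w\})$. The **undiscounted point-goal critic** and its state version are

$$q(s,a,w)=1+\sum_{s'}P(s'\mid s,a)\,d(s',w),\qquad \ell(s,w)=\min_a q(s,a,w).$$

Thus $\ell(s,w)$ is the least expected value of $\tau_w=\min\{t\ge1:s_t=w\}$. It equals $d(s,w)$ for $s\ne w$, and $\ell(w,w)$ is a return time. These minima are attained (Puterman 1994). Concatenating policies shows that $d$ satisfies the triangle inequality.

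For a reward $r:\mathcal S\to[0,1]$ and $\gamma\in(0,1)$, let

$$V^\pi_r(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^t r(s_t),\qquad V^*_r=\max_\pi V_r^\pi .$$

GCRL benchmarks count a goal as achieved when the agent is close to it. The analogue for a general reward, with **tolerance** $R$, is

$$r^R(x)=\max\{r(y):d(x,y)\le R\}.$$

### 2.2 Recoverable Noise

**Definition 1.** Let $B\ge1$. An MDP is *$B$-recoverable* if $d(y,y')\le B$ whenever $y$ and $y'$ are possible outcomes of the same state-action pair.

Only the noise must be correctable. Actions may be irreversible, and the diameter may be infinite. Every deterministic MDP qualifies.

### 2.3 Learned and Discounted Critics

**Definition 2.** Let $0\le\epsilon\le1$. A table $\hat\ell$ with policies $(\pi_w)_{w\in\mathcal S}$ is an *$\epsilon$-accurate goal reacher* if

$$\mathbb E_x^{\pi_w}\tau_w\le\hat\ell(x,w)\le(1+\epsilon)\,\ell(x,w)\qquad\text{for all }x,w.$$

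We write $\hat d$ for $\hat\ell$ with its diagonal set to zero.

The exact critic gives $\epsilon=0$. A discounted critic of the kind Liu et al. train also qualifies, when its goals are states. Let $Q^*_\beta(s,a,w)$ be optimal for reward $0$ at $w$ and $-1$ elsewhere, with discount $\beta$ and no termination. Following the normalization of Myers et al. (2024), put

$$\Omega(s,w)=\max_aQ^*_\beta(s,a,w)+\frac1{1-\beta},\qquad f(s,w)=\log_\beta\frac{\Omega(s,w)-\mathbf 1\{s=w\}}{\Omega(w,w)}.$$

**Proposition 1.** *Suppose the MDP is $B$-recoverable and $\kappa=B^2\ln(1/\beta)/8\le1/2$. Then $\hat\ell=f/(1-\kappa)$, with the greedy policies of $Q^*_\beta$, is a $2\kappa$-accurate goal reacher.*

The proof is in Appendix A.2.

## 3 From Point Goals to General Rewards

We treat goal sets in Sec. 3.1, general rewards in Sec. 3.2, and lower bounds in Sec. 3.3.

### 3.1 Goal Sets in GCRL

If the episode continues after the goal is reached, a set need not have the value of its best point. Take two states that swap at every step, both mapped to the same goal. With rewards $0$ and $-1$, the set has value $0$, while the better point has value $-\gamma/(1-\gamma^2)$. So Eq. (11) of Liu et al. fails as stated, even without noise.

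For *reaching* a set, the reduction is exact without noise. With recoverable noise it has a lower-order error.

**Theorem 1.** *In a $B$-recoverable MDP, if $H=d(s,G)<\infty$, then*

$$H\le\min_{w\in G}d(s,w)\le H+B\sqrt{\tfrac12H\ln|G|}.$$

The proof is in Appendix A.3. *Staying* in a set may require a sequence of points, and so may a general reward. The next construction chooses that sequence.

### 3.2 Network Design

The **waypoint layer** takes a goal reacher, a reward $r$, a discount $\gamma$ and a tolerance $R$. It has three parts.

- *Credit.* If $\hat\ell(x,w)\le R/4$, set $\bar r(x,w)=\max\{r(y):\hat d(w,y)\le R/2\}$. Otherwise set $\bar r(x,w)=0$.
- *Planning.* Let $U:\mathcal S\to[0,1]$ be the solution of
$$U(x)=\max_{w:\ \hat\ell(x,w)<\infty}\Big[\big(1-\gamma^{\hat\ell(x,w)}\big)\bar r(x,w)+\gamma^{\hat\ell(x,w)}U(w)\Big].\tag{1}$$
 The solution is unique, because $\hat\ell\ge1$ makes the right side a $\gamma$-contraction.
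- *Acting.* At $x$, the policy $\hat\pi$ picks a maximizer $w$ in (1), runs $\pi_w$ until time $\tau_w$, and repeats.

Equation (1) is a deterministic planning problem. It uses no transition probabilities.

The guarantee depends on the state space only through a covering number. Let $N_R\ge2$ be the least integer such that, for every $s$, the states that can be visited within $R$ steps of $s$ split into at most $N_R$ sets of $d$-diameter at most $B\sqrt R$. Always $N_R\le N$.

**Theorem 2 (Arbitrary rewards).** *There is an absolute constant $C$ with the following property. Take any $B$-recoverable MDP, any $\epsilon$-accurate goal reacher, any $r:\mathcal S\to[0,1]$, any $\gamma\in(0,1)$ and any $R>0$. Put*

$$\delta=\epsilon+B\sqrt{\frac{\ln N_R}{R}}+(1-\gamma)R.$$

*Then, for every state $s$,*

$$V^*_r(s)-C\delta\ \le\ U(s)\ \le\ V^{\hat\pi}_{r^R}(s)+C\delta .$$

The comparison is with the best of all policies, and the error does not grow with the horizon. The choice $r=\mathbf 1_G$ is the reach-and-stay task of Liu et al. with a goal defined on states. Up to $2C\delta$, the policy $\hat\pi$ spends as large a discounted share of its time within $R$ steps of $G$ as any policy can spend inside $G$.

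If the reward rises slowly, the tolerance can be removed. Sudden drops in reward are allowed where the condition below permits them.

**Corollary 1 (Lipschitz rewards).** *In the setting of Thm. 2, suppose $r(y)\le r(x)+\eta\,d(x,y)$ for all $x,y$, where $\eta\ge1-\gamma$. With $R=(B^2\ln N/\eta^2)^{1/3}$, both $V_r^*-V_r^{\hat\pi}$ and $|U-V^*_r|$ are everywhere*

$$O\big(\epsilon+(\eta B^2\ln N)^{1/3}\big).$$

Both proofs are in Appendix A.4. The idea is to cut a trajectory of the optimal policy into blocks of about $R$ steps. In hindsight, each block can be replaced by a waypoint route that is longer by only $O(B\sqrt{R\ln N_R})$ on average. These routes form a feasible plan in (1), and the planner does at least as well without ever seeing the trajectory.

**The role of the architecture.** A narrow MRN removes the dependence on $N$. Suppose $R\ge1$ and $d$ is within $B\sqrt R/2$ of an MRN with $K$ latent coordinates in total and values at most $\Delta$. The latent image splits into at most $(1+16\Delta)^K$ cells on which each of the two MRN terms is at most $1/4$. Hence $\ln N_R=O(K\ln(2+\Delta))$, however many states there are.

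### 3.3 Limits of the Point-Goal Critic

Call a finite family of MDPs *indistinguishable* if its members have the same states, the same actions and the same critic $q$. A method that sees only $q$ and the task must output the same policy for all of them.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for every $B\ge2$ and every integer $m\ge1$. In each case below there is an indistinguishable family of $B$-recoverable MDPs, with a start state $s$, such that every policy $\pi$ satisfies the stated bound in some member.*

*(a) For every integer $k\ge B$, there is a set $G$ with $|G|=2^m$ and $H=d(s,G)\in[4mk^2,6mk^2]$ such that $\pi$ needs expected time at least $H+cB\sqrt{H\ln|G|}$ to reach $G$.*

*(b) If $0<1-\gamma\le\eta\le c/(B^2m)$, there is a reward $r:\mathcal S\to[0,1]$ with $|r(x)-r(y)|\le\eta\,d(x,y)$ such that*
$$V_r^*(s)-V^\pi_r(s)\ge c\,(\eta B^2m)^{1/3}.$$

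*(c) If $R\ge B^2m$ and $0<(1-\gamma)R\le cB\sqrt{m/R}$, there is a reward $r:\mathcal S\to[0,1]$ such that*
$$V_r^*(s)-V^\pi_{r^R}(s)\ge cB\sqrt{m/R}.$$

*The set or reward does not depend on $\pi$. In (b) and (c), $N\le4^m(1-\gamma)^{-8}$.*

Part (a) matches Thm. 1. When $m\ge\ln\frac1{1-\gamma}$ we have $\ln N\le10m$, so (b) and (c) match Cor. 1 and Thm. 2 at $\epsilon=0$, including the logarithm. Part (c) with $m=1$ and $R=B^2$ gives a constant loss, so a bound on the noise is necessary. The proof is in Appendix A.5.

**Toy example.** An agent makes king moves on a square grid and must leave by the middle of the left or right wall. One action adds a random horizontal kick $\pm b$, and another adds a random vertical kick $\pm b$. Since

$$\max(|u|,|v|)=\tfrac12\big(|u+v|+|u-v|\big),\tag{2}$$

the two actions leave the same expected distance to *every* point. The critic cannot tell them apart. Yet $t$ horizontal kicks carry the agent about $b\sqrt t$ toward one of the exits, and vertical kicks do not. Thm. 3 chains such squares together.

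## 4 Related Work

The triangle inequality for goal-reaching values goes back to Kaelbling (1993). It underlies the critics of Wang and Isola (2022), Liu et al. (2023) and Myers et al. (2024). Van Niekerk et al. (2019) compose the values of several goals exactly under deterministic dynamics. Thm. 1 gives the order of the error of such a composition for hitting times under recoverable noise.

Planning over waypoints is also an old idea. The closest work is by Lane and Kaelbling (2002), who treat stochastic navigation macros as deterministic edges in a delivery problem and give conditions under which this is accurate. Eysenbach et al. (2019) search graphs of learned distances, and Steccanella et al. (2026) bound the resulting distance errors. Nachum et al. (2019) bound the suboptimality of goal-conditioned hierarchies through the quality of a representation, with a high-level policy optimized for the task. Jothimurugan et al. (2021) compare with the optimal policy when subgoal regions are bottlenecks. Thm. 2 covers every bounded state reward, needs neither bottlenecks nor task-specific training, and comes with a matching lower bound.

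Successor features (Barreto et al. 2017) and forward-backward representations (Touati and Ollivier 2021) transfer to new rewards by learning occupancy information for a family of policies. Richens et al. (2025) extract a transition model from agents that solve composite temporal goals, and Letcher et al. (2026) give conditions for extracting one from goal-conditioned Q-values. Our upper bounds hold even when the critic does not determine the model, as in Thm. 3.

Our concentration lemmas use the standard exponential method for maxima of martingales (see Cesa-Bianchi and Lugosi 2006). Bounding an optimal value by a plan made in hindsight is in the spirit of information relaxation (Brown et al. 2010).

## 5 Conclusion

In finite MDPs with recoverable noise, a point-goal critic and one deterministic planning layer approximately optimize every bounded state reward, up to a goal tolerance. For long horizons and large state spaces, the loss is optimal in order among methods that see only the undiscounted critic.

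The lower bound does not cover exact discounted critics, which can reveal more about the kernel. We have also not studied the cost of learning the critic. A natural next question is which small family of abstract goals can replace point goals when part of the noise cannot be corrected.

## Appendix A: Theory

### A.1 Two Lemmas

We use two standard facts.

- If $X$ lies in an interval of length $B$, then $\operatorname{Var}X\le B^2/4$ and $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2B^2/8}$ for all real $\theta$ (Hoeffding's lemma).
- A nonnegative supermartingale with $\Phi_0=1$ satisfies $\Pr(\sup_t\Phi_t\ge a)\le1/a$ (Ville's inequality). It also satisfies $\mathbb E\Phi_\tau\le1$ for almost surely finite stopping times $\tau$.

Recoverability and the triangle inequality give the following for each possible outcome $y$ of a pair $(s,a)$.

- **(F1)** $\ell(s,y)\le1+B$, and $\ell(s,y)=1$ if $y$ is the only outcome. So every state that can be visited from $s$ is at finite distance from $s$.
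- **(F2)** If there is another outcome $y'$, then $\ell(y,y)\le d(y,y')+d(y',y)\le2B$.
- **(F3)** On the outcomes of $(s,a)$, each function $d(\cdot,w)$ is either identically infinite or lies in an interval of length $B$.

**Lemma 1.** *Fix any policy and states $s_0,w$. Let $D_0\in\{d(s_0,w),\ell(s_0,w)\}$ be finite, and let $D_t=d(s_t,w)$ for $t\ge1$. For $\theta>0$,*

$$\Phi^w_t=\exp\big(\theta(D_0-D_t-t)-\theta^2B^2t/8\big)$$

*is a nonnegative supermartingale, where $e^{-\infty}=0$.*

*Proof.* Condition on the history and the action $a_t$. Then $D_t\le q(s_t,a_t,w)=1+\mathbb ED_{t+1}$. If $D_{t+1}$ is identically infinite, then $\Phi^w_{t+1}=0$. Otherwise $D_t$ is finite, and (F3) and Hoeffding's lemma give $\mathbb Ee^{\theta(D_t-D_{t+1}-1)}\le e^{\theta^2B^2/8}$. ∎

**Lemma 2.** *Under any policy, $Z=\max_{0\le t\le R}\,(d(s_0,s_t)-t)$ is nonnegative and satisfies $\mathbb EZ\le4B\sqrt{R\ln N_R}$.*

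*Proof.* Choose a point $w_i$ in each part of the partition defining $N_R$, and let

$$Z^i=\max_{0\le t\le R}\big(d(s_0,w_i)-d(s_t,w_i)-t\big).$$

If $s_t$ lies in part $i$, then $d(s_0,s_t)\le d(s_0,w_i)+B\sqrt R$ and $d(s_t,w_i)\le B\sqrt R$. Hence $Z\le2B\sqrt R+\max_iZ^i$.

Lemma 1 with $\theta=4z/(B^2R)$ and Ville's inequality give $\Pr(Z^i>z)\le e^{-2z^2/(B^2R)}$. A union bound and integration over $z$ give

$$\mathbb E\max_iZ^i\le B\sqrt{R/2}\,\big(\sqrt{\ln N_R}+\sqrt\pi/2\big).$$

The claim follows because $N_R\ge2$. ∎

### A.2 Proof of Prop. 1

The quantity $Q^*_\beta+1/(1-\beta)$ is the optimal discounted number of visits to the goal. Splitting at $\tau_w$ gives

$$Q^*_\beta(s,a,w)+\tfrac1{1-\beta}=\mathbf 1\{s=w\}+\Omega(w,w)\max_\pi\mathbb E^\pi[\beta^{\tau_w}\mid s_0=s,a_0=a].$$

So $\beta^{f(s,w)}=\max_\pi\mathbb E^\pi_s\beta^{\tau_w}$, and Jensen's inequality gives $f\le\ell$. Hence $\hat\ell\le(1+2\kappa)\ell$.

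Let $f_0$ be $f$ with zero diagonal. Concatenating policies shows that $f_0$ obeys the triangle inequality. Since $f_0\le d$, property (F3) also holds for $f_0$.

Suppose $f(s,w)<\infty$, as otherwise there is nothing to prove. The greedy action satisfies $\beta^{f(s,w)}=\beta\,\mathbb E\beta^{f_0(s',w)}$. Hoeffding's lemma turns this into

$$f(s,w)\ge1-\kappa+\mathbb Ef_0(s',w).$$

Summing up to time $\min(\tau_w,n)$ and letting $n\to\infty$ gives $(1-\kappa)\mathbb E\tau_w\le f(s,w)$. ∎

### A.3 Proof of Thm. 1

The first inequality is clear, as are the cases $H=0$ and $|G|=1$. Run an optimal policy for $G$, with hitting time $\tau$. Sum the supermartingales $\Phi^w$, with $D_0=d(s,w)$, over all $w\in G$ at finite distance from $s$. By (F1), $s_\tau$ is one of these states. Keeping only its term gives

$$\mathbb E\exp\big(\theta(d(s,s_\tau)-\tau)-\theta^2B^2\tau/8\big)\le|G|.$$

By Jensen's inequality,

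$$\min_{w\in G}d(s,w)\le\mathbb E\,d(s,s_\tau)\le H+\theta B^2H/8+(\ln|G|)/\theta .$$

Minimizing over $\theta$ proves the theorem. ∎

### A.4 Proof of Thm. 2 and Cor. 1

All values lie in $[0,1]$, so we may assume $\delta\le1/100$. Then $R\ge6000B^2$ and $\gamma\ge1/2$. Put

$$\lambda=\ln(1/\gamma)\in[1-\gamma,\,2(1-\gamma)],\qquad L=\lfloor R/16\rfloor\ge R/17\ge2B.$$

All implied constants below are absolute.

**Step 1: $U(s)\ge V^*_r(s)-O(\delta)$.**

Let $(s_t)$ be a trajectory of an optimal stationary policy for $r$, started at $s$. Put $\mu_j=\max\{r(s_t):jL\le t<(j+1)L\}$.

Fix $j$ and write $y_t=s_{jL+t}$. Let $\sigma$ be the first $t\in\{1,\dots,L\}$ at which the step into $y_t$ had more than one possible outcome. Set $\sigma=L$ if there is none. Define

$$Z_j=\max_{0\le t\le R}\big(d(y_\sigma,y_{\sigma+t})-t\big),\qquad Z_j'=\max_{0\le t\le R}\big(d(y_L,y_{L+t})-t\big).$$

Since $\sigma$ is a stopping time, Lemma 2 shows that $\mathbb EZ_j$ and $\mathbb EZ'_j$ are $O(\delta L)$.

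We build a route from $y_0$ to $y_L$. It starts with the edges $y_0\to y_1\to\dots\to y_\sigma$. By (F1), their total $\ell$-length lies in $[\sigma,\sigma+B]$. If $\sigma<L$, we add some loops $y_\sigma\to y_\sigma$, followed by the edge $y_\sigma\to y_L$ if these two states differ. We use the least number of loops that makes the total $\ell$-length at least $L$.

By (F2), each loop has length in $[1,2B]$. The last edge has length at most $L-\sigma+Z_j$. So the total lies in $[L,L+2B+Z_j]$, and the $\hat\ell$-length $L_j$ of the route satisfies

$$L_j\ge L,\qquad \mathbb EL_j-L\le\epsilon L+2(2B+\mathbb EZ_j)=O(\delta L).\tag{3}$$

Call $j$ *good* if $Z_j,Z_j'\le L$. By Markov's inequality, $j$ is bad with probability $O(\delta)$.

Suppose $j$ is good. Every edge of its route has $\ell\le2L$, and hence $\hat\ell\le R/4$. Every edge ends at some $w\in\{y_1,\dots,y_\sigma,y_L\}$. For $L\le t<2L$, such a $w$ satisfies

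$$d(w,y_t)\le t+B+L\le4L,$$

and hence $\hat d(w,y_t)\le R/2$. So every edge of the route has credit at least $\mu_{j+1}$.

Concatenate the routes. Let $S_j=\sum_{i<j}L_i$ and $p_j=(1-\gamma^L)\gamma^{jL}$. Unrolling (1) along this walk gives, for every realization,

$$U(s)\ge\sum_j\gamma^{S_j}(1-\gamma^L)\mu_{j+1}\mathbf 1\{j\text{ good}\}\ge\sum_jp_j\big[\mu_{j+1}-\mathbf 1\{j\text{ bad}\}-\lambda(S_j-jL)\big].$$

On the other hand, since $p_j$ is decreasing,

$$V_r^*(s)\le\mathbb E\sum_jp_j\mu_j\le p_0+\mathbb E\sum_jp_j\mu_{j+1}.$$

We have $p_0\le(1-\gamma)L\le\delta$, $\sum_jp_j=1$ and $\sum_jp_j\lambda jL=\lambda L/(e^{\lambda L}-1)\le1$. Taking expectations and using (3) completes Step 1.

**Step 2: $U(s)\le V^{\hat\pi}_{r^R}(s)+O(\delta)$.**

Fix $x$ and its chosen waypoint $w$, and drop the arguments of $\ell$, $\hat\ell$ and $\bar r$. Run $\pi_w$ from $x$, and put

$$\tau=\tau_w,\qquad\Gamma=\mathbb E\gamma^\tau,\qquad\hat\Gamma=\gamma^{\hat\ell},\qquad A_x=(1-\gamma)\mathbb E\sum_{t<\tau}\gamma^tr^R(s_t).$$

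Jensen's inequality gives $\Gamma\ge\hat\Gamma$. We claim that

$$U(x)\le A_x+\Gamma U(w)+O(\delta)(1-\Gamma).\tag{4}$$

If $\hat\ell>R/4$, then $U(x)=\hat\Gamma U(w)$ and (4) holds. So suppose $\hat\ell\le R/4$.

Let $F$ count the times $t<\tau$ with $d(s_t,w)>R/2$. At all other times $t<\tau$, the triangle inequality gives $r^R(s_t)\ge\bar r$. Hence $A_x\ge(1-\Gamma)\bar r-(1-\gamma)\mathbb EF$, and (1) yields

$$U(x)\le A_x+\Gamma U(w)+(\Gamma-\hat\Gamma)+(1-\gamma)\mathbb EF.\tag{5}$$

*The discount error.* Let $\kappa=\lambda B^2/8$, $\theta=\lambda/(1+\kappa)$ and $\nu=(1+\kappa)(1+\epsilon)=1+O(\delta)$. Then $\theta+\theta^2B^2/8\le\lambda$. Lemma 1 with $D_0=\ell$, stopped at $\tau$, gives $\Gamma\le e^{-\theta\ell}\le\hat\Gamma^{1/\nu}$. Thus $1-\hat\Gamma\le1-\Gamma^\nu\le\nu(1-\Gamma)$. Since also $\lambda\hat\ell\le1$,

$$\Gamma-\hat\Gamma=O(\delta)(1-\Gamma),\qquad(1-\gamma)\hat\ell\le2(1-\hat\Gamma)=O(1-\Gamma).\tag{6}$$

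*The time spent far from $w$.* Keep $D_0=\ell$ and $D_t=d(s_t,w)$. Since $\mathbb E\tau<\infty$, these values are finite up to time $\tau$, and hence bounded. Let $\mathbb E_t$ condition on the history and on $a_t$. Put $e_t=1+\mathbb E_tD_{t+1}-D_t\ge0$. Telescoping gives

$$\mathbb E\sum_{t<\tau}e_t=\mathbb E\tau-\ell\le\epsilon\hat\ell .$$

Define $\psi$ by $\psi(0)=0$ and $\psi'(u)=\min\{1,(4u/R-1)_+\}$. Its derivative lies in $[0,1]$, is $4/R$-Lipschitz, and is at least $1/2$ on $[R/2-1,\infty)$. By (F3),

$$\mathbb E_t\psi(D_{t+1})\le\psi(D_t-1+e_t)+\frac{B^2}{2R}\le\psi(D_t)-\tfrac12\mathbf 1\{D_t>R/2\}+e_t+\frac{B^2}{2R}.$$

Sum over $t<\tau$ and use $\psi(D_0)=\psi(D_\tau)=0$. This gives

$$\mathbb EF\le(2\epsilon+B^2/R)\hat\ell=O(\delta)\hat\ell.$$

Together with (5) and (6), this proves (4).

Finally, $V=V^{\hat\pi}_{r^R}$ satisfies $V(x)=A_x+\Gamma V(w)$. At a state $x$ that maximizes $U-V$, (4) gives $(1-\Gamma)(U(x)-V(x))\le O(\delta)(1-\Gamma)$. Since $\Gamma\le\gamma<1$, Thm. 2 follows. ∎

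**Proof of Cor. 1.** The hypothesis gives $r^R\le r+\eta R$, so $V^{\hat\pi}_{r^R}\le V^{\hat\pi}_r+\eta R\le V_r^*+\eta R$. For the stated $R$,

$$(1-\gamma)R\le\eta R=B\sqrt{\ln N/R}=(\eta B^2\ln N)^{1/3}.$$

Both claims now follow from Thm. 2. ∎

### A.5 Proof of Thm. 3

**The track.** Let $b=\lfloor B/2\rfloor\ge B/4$. For integers $k,n\ge1$, put $W=bk$ and $T=4k^2+1$. The *track states* are the tuples $(i,u,t,z)$ with

$$0\le i<n,\qquad u\in\{-,+\}^m,\qquad0\le t<T,\qquad z\in\{-W,\dots,W\}^2,$$

together with the *terminals* $(n,u,0,0)$. We call $i$ the *box* and $iT+t$ the *clock*. The start state is $s=(0,+^m,0,0)$.

The members of the family are indexed by $\omega\in\{1,\dots,64\}^{nT}$, with one entry for each clock value below $nT$. At nonterminal track states the actions are as follows.

- A *side step* changes $z$ by one king move within the square.
- If $t<T-1$, an *advance* increases $t$ by one.
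- If $t=T-1$ and $z=(\pm W,0)$, an *exit* leads to $(i+1,u',0,0)$. The word $u'$ drops the oldest sign of $u$ and appends the sign of this exit.
- If $t<T-1$, each of $64$ *noisy actions* increases $t$ by one. If $\|z\|_\infty\le W-b$, it also adds a kick with a fair random sign. The kick is $(\pm b,0)$ for action number $\omega_{iT+t}$, and $(0,\pm b)$ for the other $63$.

For (a), this is the whole MDP, with $n=m$. For (b), we add deterministic one-way paths through new states.

- For every pair of track states $x,y$ with $\operatorname{clock}(y)-\operatorname{clock}(x)=\Delta\ge mT$, a separate *lane* of $\Delta$ steps leads from $x$ to $y$.
- From every terminal, a separate *ramp* of $\lceil1/(2\eta)\rceil$ steps leads to an absorbing state.

Every action not specified at a state is a self-loop. The two outcomes of a kick are $2b\le B$ side steps apart, so every member is $B$-recoverable.

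**The family is indistinguishable.** Let $\rho$ be the shortest-path distance that uses no noisy actions. It does not depend on $\omega$. Fix $(i,u,t)$ with $i<n$ and a goal $w$, and let $g(z)=\rho((i,u,t,z),w)$. We claim that $g$ is either constant, possibly infinite, or of the form $\text{const}+\|z-z_0\|_\infty$.

If $w$ lies inside a lane or ramp that starts at $y$, then $g$ differs by a constant from the function for $y$. So let $w$ be a track state, and let $\Delta$ be its clock minus $iT+t$. There are three cases.

- If $\Delta<0$, then $g=\infty$.
- If lanes are present and $\Delta\ge mT$, then $g=\Delta$. A lane achieves this, and no path is shorter than the clock difference.
- Otherwise no path to $w$ uses a lane, and $w$ lies $j\le m$ boxes ahead. If $j=0$, then $g$ is identically infinite or equals $\Delta+\|z-z_w\|_\infty$. If $j\ge1$, the word of $w$ records which exit $z_0$ must be taken from box $i$. Then $g$ is identically infinite or equals $\text{const}+\|z-z_0\|_\infty$.

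This proves the claim. By (2), $g$ has the same average after a horizontal kick as after a vertical one. By convexity, that average is at least $g(z)$. Comparing with an advance, we see that every action satisfies $\rho(x,w)\le1+\mathbb E\rho(x',w)$, and that the right side does not depend on $\omega$.

Every noisy outcome can also be reached without noise. So $w$ cannot be visited from a state with $\rho(\cdot,w)=\infty$. Summing the last inequality along any policy with finite expected hitting time gives $d\ge\rho$. Hence $d=\rho$, and $q$ does not depend on $\omega$.

**A policy that knows $\omega$.** Let $\tau$ be the time at which a terminal is reached. In each box, this policy plays the horizontal noisy action $4k^2$ times, walks to the nearer exit, and takes it.

The position is $b$ times a simple random walk stopped at $\pm k$. The mean stopping time is $k^2$, so the walk fails to stop within $4k^2$ steps with probability at most $1/4$. In that case at most $W$ side steps are needed. Thus

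$$\mathbb E\tau\le nT+nW/4.\tag{7}$$

**A policy that does not know $\omega$.** Fix $\pi$ and draw $\omega$ uniformly. Let $\xi_i$ be the signed sum of the horizontal kicks in box $i$.

The clock never decreases, and every noisy action increases it. So each entry of $\omega$ is used at most once. Given the past, a noisy action therefore kicks horizontally with probability at most $1/64$, and its sign is fair. It follows that $\mathbb E\xi_i^2\le4k^2b^2/64=W^2/16$. Consequently

$$Y=\sum_{i<n}(W-|\xi_i|)_+\quad\text{satisfies}\quad0\le Y\le nW,\qquad\mathbb EY\ge\tfrac34nW.\tag{8}$$

Call box $i$ *touched* if the trajectory uses a lane from a box $i_1\le i$ to a box $i_2\ge i$. Let $J$ count the touched boxes. If $\tau<\infty$, each untouched box $i<n$ is entered at $z=0$ and left by an exit. This takes at least $(W-|\xi_i|)_+$ side steps, so

$$\tau+WJ\ge nT+Y.\tag{9}$$

**Part (a).** Let $G$ be the set of terminals. The members differ only in the labels of their actions, so they share the value $H=d(s,G)$. By (7) and $k\ge2b$,

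$$4mk^2\le H\le mT+mW/4\le6mk^2.$$

Here $J=0$. By (8) and (9), the expected time of $\pi$, averaged over $\omega$, is at least

$$H+mW/2\ge H+\tfrac b2\sqrt{mH/6}.$$

Since $b\ge B/4$ and $m\ge\ln|G|$, this proves (a).

**Part (b).** Assume $\eta B^2m\le c_0:=10^{-6}$. Put

$$\zeta=(\eta b^2m)^{1/3}\le\tfrac1{100},\qquad k=\lceil2b/\zeta\rceil,\qquad\alpha=W/T,\qquad\lambda=\ln(1/\gamma)\le2\eta .$$

From $2b/\zeta\le k\le3b/\zeta$ and $4k^2\le T\le5k^2$ we get

$$\zeta/15\le\alpha\le\zeta/8,\qquad\eta mT\ge16\zeta\ge48\alpha,\qquad\lambda T\le90\zeta/m\le1.\tag{10}$$

Take $n=\lfloor1/(\lambda T)\rfloor\ge1$, so that $1/2\le\lambda nT\le1$.

Define the reward to be

- $\frac12$ on track states;
- $\frac12-\min\{\eta j,\eta(\Delta-j),\frac12\}$ at step $j$ of a lane of length $\Delta$;
- $\min\{1,\frac12+\eta j\}$ at step $j$ of a ramp.

It changes by at most $\eta$ per step, so $|r(x)-r(y)|\le\eta\,d(x,y)$. The optimal value at a terminal is $\frac12+v$, where $\frac12e^{-2}\le v\le\frac12$.

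A lane of length $\Delta$ touches at most $\Delta/T+2\le3\Delta/T$ boxes. At least $\Delta/4$ of its states have $\Delta/4\le j\le3\Delta/4$. By (10), its rewards therefore fall short of $\frac12$ by a total of at least

$$\frac\Delta4\min\Big\{\frac{\eta mT}4,\frac12\Big\}\ge3\alpha\Delta=W\cdot\frac{3\Delta}T .$$

So a trajectory with $\tau<\infty$ has a total shortfall of at least $WJ$ before time $\tau$. By Bernoulli's inequality and (9), its normalized return is at most

$$\tfrac12+\gamma^\tau\big(v-(1-\gamma)WJ\big)\le\tfrac12+v\gamma^{\tau+WJ}\le\tfrac12+v\gamma^{nT+Y}.$$

The last bound also holds when $\tau=\infty$, because the return is then at most $\frac12$.

Let $\chi=\lambda nW\in[\alpha/2,\alpha]$. Using (8) and $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$\mathbb E_\omega V^\pi_r(s)\le\tfrac12+v\gamma^{nT}\big(1-\tfrac34\chi+\tfrac12\chi^2\big)\le\tfrac12+v\gamma^{nT}(1-\chi/2).$$

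By (7) and Jensen's inequality, every member has $V^*_r(s)\ge\frac12+v\gamma^{nT}(1-\chi/4)$. So in some member the loss of $\pi$ is at least

$$v\gamma^{nT}\chi/4\ge\zeta/(240e^3)\ge c_0(\eta B^2m)^{1/3}.$$

It remains to count states. Let $H_\gamma=1/(1-\gamma)\ge10^6$. Since $W\le nT\le H_\gamma$, there are at most $10\cdot2^mH_\gamma^3$ track states. Every lane and ramp has at most $H_\gamma$ new states. Thus $N\le111\cdot4^mH_\gamma^7\le4^mH_\gamma^8$.

**Part (c).** Let $c=(c_0/2)^{3/2}$, which is also small enough for (a) and (b). Put $\eta=cB\sqrt m\,R^{-3/2}$. The hypotheses give $1-\gamma\le\eta$ and $\eta B^2m\le c_0$, so the construction of (b) applies. Since $r^R\le r+\eta R$, some member satisfies

$$V^*_r(s)-V^\pi_{r^R}(s)\ge c_0(\eta B^2m)^{1/3}-\eta R=(c_0c^{1/3}-c)B\sqrt{m/R}=cB\sqrt{m/R}.\qquad∎$$
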